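# Exact Dynamic Support Tracking Beyond the Rank of the Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace methods can follow a time varying support of size at most $k$ from $r$ measurement vectors per time point. The tracking theorem of Kim, Lee and Ye allows $r-1$ new indices at each time, for every sensing matrix with $\delta_{2k}<1$. This paper shows that deterministic tracking can go far beyond $r$ for the same matrices. The allowed number of new indices becomes $\sqrt{rk}$ up to logarithmic factors, provided that small groups of the new signal rows are well conditioned. The running time is polynomial when the dimensions grow proportionally. When $r$ is polynomially smaller than $k$, any fixed multiple of $r$ new indices can be tracked in polynomial time with $(1+o(1))k$ sensors. These are worst-case guarantees that do not depend on the conditioning of the sensing matrix. For signal rows that are only in general position, we also raise the bound $r-1$ to the threshold for algorithms based on rank tests.

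## I. Introduction

In radar, dynamic MRI and neural source localization, a sparse set of sources changes while it is being observed. With multiple measurement vectors (MMV), the noiseless model is

$$B(t)=AX(t),\qquad A\in\mathbb R^{m\times n},\quad X(t)\in\mathbb R^{n\times r},\quad t=0,1,\dots, \tag{1}$$

where $m<n$ and $X(t)$ has at most $k$ nonzero rows. The basic question is how many indices may enter the support in one step before exact tracking fails. We denote a bound on this number by $u$.

Modified compressed sensing [2] answers this question under small restricted isometry property (RIP) constants. Kim, Lee and Ye [1] used compressive MUSIC [3] to obtain a deterministic tracker that asks only for $\delta_{2k}<1$, at the price of the restriction $u\le r-1$. Subspace augmentation [4] and its later developments [5], [6] also exploit a partly known support. In particular, the case $u\le r$ follows from [5, Theorem VII.1].

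Beyond $r$, the known worst-case guarantees for greedy methods need a well conditioned sensing matrix. For example, signal space matching pursuit [7] recovers $k$ rows in general position if $A$ has unit columns and $\delta_{k+1}<\sqrt r/(\sqrt{k+r/4}+\sqrt{r/4})$. For a general matrix one can search over the $u-r$ missing indices, but this is exponential in $r$ already for $u=2r$. Interleaved codes show the same division between linear algebra up to the rank [8] and exponential search beyond it [9].

Robust subspace recovery is also related, because the new columns become linearly dependent once the known subspace is projected out. The method of Hardt and Moitra [10] gains a factor of at most $n/(n-m)$ here, as we show in Section III-B. List-decodable methods such as [11] need polynomially more inliers than dimensions. Our problem has only $u$ inliers in dimension $u-r$.

The main contribution of this paper is a deterministic tracker whose running time has an exponent governed by the **ratio** $u/r$ instead of the **difference** $u-r$. It needs only a spark condition on $A$. The new rows of $X(t)$ must satisfy an explicit condition, but they may have arbitrary powers and may depend on $A$ in any way. To our knowledge, this is the first worst-case polynomial-time guarantee for an arbitrary constant multiple of $r$ new indices under a spark condition.

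The algorithm assigns a weight to each column, raises the weights of the columns that correlate with a chosen pivot, and moves heavy sets of columns into the signal subspace. Several ingredients are borrowed. Correlations are measured in Forster's radial isotropic position [12]. The alternative between this position and a heavy subspace appears in [10], [13], and we compute it with the algorithm of [14]. The counting of weight increases is in the style of Clarkson [15], and Lemma 2 uses the block decomposition of [16]. Branching on correlated columns has also been used for ill-conditioned regression [17].

Section II reviews the results on which we build. Section III states the tracking theorems, Section IV examines their limits, and Section V concludes. The proofs are in the appendices.

### A. Notations and Mathematical Preliminaries

We write $[n]=\{1,\dots,n\}$. The $j$-th column of $A$ is $\mathbf a_j$ and the $j$-th row of $X$ is $\mathbf x^j$. The corresponding submatrices are $A_J$ and $X^J$. The symbols $R(\cdot)$, $(\cdot)^*$ and $P^\perp_{\mathcal V}$ denote the range, the transpose and the projection onto $\mathcal V^\perp$. For weights $w_j$, we put $w(J)=\sum_{j\in J}w_j$. The support and its new part are

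$$S(t)={\rm supp}\,X(t),\qquad U(t)=S(t)\setminus S(t-1).$$

We always assume $|S(t)|\le k$.

Throughout, $\kappa\le m$ is a known integer such that **any $\kappa$ columns of $A$ are linearly independent**. If $\delta_{2k}(A)<1$, we may take $\kappa=2k$. A subspace of dimension $d<\kappa$ contains at most $d$ columns of $A$.

For a positive definite matrix $H$, let

$$\langle \mathbf z,\mathbf v\rangle_H=\mathbf z^*H\mathbf v,\qquad \cos_H^2(\mathbf z,\mathbf v)=\frac{\langle \mathbf z,\mathbf v\rangle_H^2}{\|\mathbf z\|_H^2\|\mathbf v\|_H^2}.$$

Running times count exact arithmetic operations and comparisons. For rational data, all numbers involved have polynomial bit length.

**Definition 1.** The rows of a matrix with $r$ columns are in *general position* if every set of at most $r$ rows is linearly independent.

## II. Support Tracking and Frame Scaling: A Review

The main result of [1], with its condition on the rows made explicit, is as follows.

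**Theorem 1** ([1, Theorem 3]). *Suppose that $\delta_{2k}(A)<1$. For all $t$, suppose that ${\rm rank}\,B(t)=r$, that the nonzero rows of $X(t)$ are in general position, and that $|U(t)|\le r-1$. Then all supports can be recovered recursively from $S(0)$.*

General position is not stated in [1], but some condition on the rows is needed. Take $r=3$, $k=4$, $S(0)=\{1,2,3\}$ and $B(1)=[\mathbf a_1,\mathbf a_2,\mathbf a_4+\mathbf a_5]$. Only two indices are new. However, the addition step of [1] accepts only columns in $R([B(1),A_{S(0)}])$, and so it misses $\mathbf a_4$.

We will use the following algorithm of Dadush and Ramachandran.

**Theorem 2** ([14, Theorem 2.4]). *Let $\mathbf v_1,\dots,\mathbf v_p$ span $\mathbb R^m$, let $c_1,\dots,c_p>0$ have sum $m$, and let $0<\epsilon<1$. A deterministic algorithm using ${\rm poly}(p,\log(1/\epsilon))$ operations returns one of the following:*

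- *a set $E\subseteq[p]$ with $c(E)>{\rm rank}(\mathbf v_j:j\in E)$;*
- *numbers $\gamma_j>0$ such that $H=(\sum_j\gamma_j\mathbf v_j\mathbf v_j^*)^{-1}$ satisfies $\sum_j(\gamma_j\|\mathbf v_j\|_H^2-c_j)^2\le\epsilon^2$.*

*For rational input, the intermediate numbers have polynomial bit length.*

## III. Deterministic Support Tracking Beyond the Rank

### A. Well Conditioned Cases

We first introduce a quantitative condition on the rows.

**Definition 2.** A matrix $Z$ is *$(s,K)$-diverse* if there is an invertible diagonal matrix $D$ such that $\Xi=DZ$ satisfies

$$\|\mathbf y\|\le\|\mathbf y^*\Xi\|\le K\|\mathbf y\|\qquad\text{whenever }\|\mathbf y\|_0\le 2s. \tag{2}$$

The tracker does not need to know $D$, so the source powers are arbitrary. The property passes to subsets of the rows. It holds with $K=2$ in two standard situations.

- If the normalized rows have coherence $\mu$ and $(2s-1)\mu\le3/5$, it follows from Gershgorin's theorem.
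- If the rows are nonzero multiples of $u\ge 2s$ independent standard Gaussian vectors in $\mathbb R^r$, it holds with probability at least $1-2e^{-r/42}$ whenever
$$288\,s\ln\frac{eu}{2s}\le r. \tag{3}$$

For the second statement, [18, Theorem II.13] shows that the singular values of a given set of $2s$ Gaussian rows lie within $\sqrt{2s}+\sqrt r/4\le\sqrt r/3$ of $\sqrt r$, except with probability $2e^{-r/32}$. By (3), there are at most $e^{r/144}$ such sets. Thus a typical value of $s$ is of order $r/\ln(eu/r)$.

The tracker uses the following subroutine.

**Lemma 1.** *Let $\mathbf v_j\in\mathbb R^m$, $j\in\Omega$, be nonzero vectors with weights $0<w_j\le1$ and $w(\Omega)\le m$. In ${\rm poly}(m,|\Omega|,\log(1/\min_jw_j))$ operations one can deterministically find either*

*(a) a nonempty set $J\subseteq\Omega$ with ${\rm rank}(\mathbf v_j:j\in J)\le w(J)$, or*

*(b) a positive definite $H$ with $\sum_{j\in\Omega}w_j\cos_H^2(\mathbf z,\mathbf v_j)\le3$ for all $\mathbf z\ne0$.*

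*Proof.* See Appendix A.

Fix integers $1\le s\le u$, $K\ge1$, $L\ge1$ and $\beta\ge2$, and put $N=\lfloor Lu/s\rfloor$. At time $t$, let $B=B(t)$ and let $T$ be the previous support. The algorithm maintains a subspace $\mathcal V$. The *active* indices and their residuals are

$$\Omega=\{j:\mathbf a_j\notin\mathcal V\},\qquad \mathbf v_j=P_{\mathcal V}^\perp\mathbf a_j.$$

Both are updated whenever $\mathcal V$ changes.

- **[Initialization]** Set $\mathcal V=R([B,A_T])$ and $w_j=\beta^{-L}$ for all $j$.
- **[Absorption]** If an active $j$ has $w_j=1$, add $\mathbf a_j$ to $\mathcal V$. Otherwise apply Lemma 1 to the active residuals, and add $R(A_J)$ to $\mathcal V$ in case (a). Repeat until case (b) returns a matrix $H$.
- **[MUSIC test]** Let $I=\{j:\mathbf a_j\in\mathcal V\}$. If $AZ=B$ has a solution with ${\rm supp}\,Z\subseteq I$, output $Z$ and stop.
- **[Reweighting]** Choose an active pivot $i$ and an integer $b\ge1$. The choice is *admissible* if the values of $b$ chosen so far, including this one, sum to at most $N$. Multiply $w_j$ by $\beta$ for every active $j$ with
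$$\cos_H^2(\mathbf v_i,\mathbf v_j)\ge\frac1{4K^2ub}, \tag{4}$$
and return to the absorption step.

The deterministic tracker tries all admissible sequences of choices. A randomized version draws $i$ uniformly from $[n]$ and $b$ with probability $2^{-b}$. It restarts if $i$ is inactive or the choice is not admissible.

Our main result is the following.

**Theorem 3.** *Suppose that*

$$\kappa\ \ge\ k+r+u+\frac n{\beta^L}+\frac{12K^2\beta L\,u^2}{s}. \tag{5}$$

*For every $t\ge1$, suppose that $|U(t)|\le u$ and that $X(t)^{U(t)}$ either is $(s,K)$-diverse or has linearly independent rows.*

*Then, given $S(0)$, the deterministic tracker recovers every $X(t)$, $t\ge1$, exactly. It uses at most $(n+1)^N n^{O(1)}$ operations per time point. The randomized version never errs, and uses at most $(2n/s)^Nn^{O(1)}$ operations in expectation. The exponents written as $O(1)$ are absolute constants.*

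*Proof.* See Appendix A.

No condition is placed on the surviving rows or on the number of indices that leave the support. Moreover, the proof applies to any set $T$ with $|T|\le k$, with $S(t)\setminus T$ in place of $U(t)$. Hence the initial estimate may contain both false and missing indices.

**Corollary 1.** *Let $s\le r\le u$, and let the new rows be as in Theorem 3.*

*(i) Suppose that $\delta_{2k}(A)<1$, and let $L=\lceil\log_2(2n/k)\rceil$. Then exact deterministic tracking takes $n^{O(Lu/s)}$ operations per time point whenever*

$$u\le\frac1{8K}\sqrt{\frac{sk}{L}}. \tag{6}$$

*If $n/s$ is bounded, this time is polynomial, and the expected time of the randomized version is a polynomial of absolute degree.*

*(ii) Fix $C$, $K$ and $0<\varepsilon<1$. Suppose that $u\le Cs$ and $u\le kn^{-\varepsilon}$. Then $\kappa\ge(1+O(n^{-\varepsilon/2}))k$ suffices for exact deterministic tracking in $n^{O(C/\varepsilon)}$ operations per time point.*

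*Proof.* We have $r+u\le2u\le K^2\beta Lu^2/s$. Therefore (5) follows from

$$\kappa-k\ge n\beta^{-L}+13K^2\beta Lu^2/s.$$

For (i), take $\kappa=2k$ and $\beta=2$. The two terms on the right are at most $k/2$ and $26k/64$. For (ii), take $\beta=\lceil n^{\varepsilon/2}\rceil$ and $L=\lceil2/\varepsilon\rceil$. The first term is then at most $1\le kn^{-\varepsilon}$, and the second is $O(kn^{-\varepsilon/2})$. ∎

To compare with Theorem 1, let $r$, $k$ and $n$ grow proportionally, as in the large system model of [1]. With $K=2$ and $s$ given by (3), part (i) allows

$$u=c\sqrt{\frac{rk}{\ln(ek/r)\,\ln(2n/k)}}$$

new indices in polynomial time, where $c>0$ is an absolute constant and $k/r$ is sufficiently large. The ratio of this number to $r-1$ is unbounded as $r/k$ decreases with $n/k$ fixed. Part (ii) allows any fixed multiple of $r$ and also nearly halves the number of sensors, since $\kappa=m$ for a full spark matrix.

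### B. General Position Cases

A smaller gain is available with no conditioning assumption at all. It comes from adapting the matroid method of Hardt and Moitra [10]. Their general position hypothesis on the outliers is not needed here.

**Theorem 4.** *Let $\kappa\ge k+r$. For every $t\ge1$, suppose that the rows of $X(t)^{U(t)}$ are in general position and that*

$$|U(t)|<u^\star:=r\,\frac{n-k}{n-\kappa+r}. \tag{7}$$

*Then, given $S(0)$, every $X(t)$, $t\ge1$, can be recovered deterministically in $n^{O(1)}$ operations per time point.*

*Proof.* See Appendix B.

Since $u^\star\ge r$, and since $r\le k$ in Theorem 1, this result contains Theorem 1. For a full spark matrix with $m=40$, $n=100$, $r=9$ and $k=20$, it allows ten new indices instead of eight.

## IV. Limits of Support Tracking

A *rank test* returns ${\rm rank}[B_W,A_J]$ for chosen sets $W\subseteq[r]$ and $J\subseteq[n]$. The noiseless deletion and addition criteria of [1] can be evaluated by rank tests, and so can the support in Theorem 4. The next result shows that $u^\star$ is the threshold for this class of algorithms.

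**Proposition 1.** *Let $\kappa=m\ge k+r$, $|T|=k$ and $u^\star<u\le k(n-k)/n$. Form $S$ from $T$ by deleting a uniformly random $u$-subset and independently adding a uniformly random $u$-subset of $[n]\setminus T$. Let $X$ be supported on $S$, with independent standard Gaussian entries there.*

*An algorithm that knows $A$ and $T$, and accesses $B=AX$ only through $q$ adaptive rank tests, finds $S$ with probability at most*

$$(q+1)e^{-\Delta^2/u},\qquad \Delta=r\,(u/u^\star-1).$$

*Proof.* See Appendix C.

If $n\ge2m$, then $u^\star\le2r$. Exceeding $u^\star$ by a fixed factor then requires $e^{\Omega(r)}$ rank tests. Theorem 3 escapes this bound because it uses the sizes of correlations.

We next consider the exponent in Theorem 3.

**Proposition 2.** *Let any $m_0$ columns of $A_0\in\mathbb R^{m_0\times n_0}$ be independent, and let $\mathbf b_0=A_0\mathbf x$ with $\|\mathbf x\|_0=C$. Let $G_1,\dots,G_{n_0}$ be independent $r\times r$ standard Gaussian matrices, and put*

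$$A=[\mathbf a_{0,1}\otimes G_1^{-1},\dots,\mathbf a_{0,n_0}\otimes G_{n_0}^{-1}],\qquad B=\mathbf b_0\otimes I_r.$$

*Then almost surely any $m_0r$ columns of $A$ are independent. Moreover, $B=AX$, where the $j$-th block of $X$ is $x_jG_j$.*

*Proof.* See Appendix C.

The $u=Cr$ nonzero rows of this $X$ are diverse with high probability by (3). Take $r=n_0$, $T=\emptyset$ and $k=\lfloor m_0r/2\rfloor$. For fixed $C$ and $m_0\ge n_0^{\Omega(1)}$, these instances fall under Corollary 1(ii).

A tracker for that class with time $n^{o(u/r)}$ would therefore recover $C$-sparse vectors from every such $A_0$ in randomized time $n_0^{o(C)}$. We know of no such algorithm. For these instances, our exponent is $O(C\log 2C)$. This comparison is a reduction, not an unconditional lower bound.

## V. Conclusion

The number of measurement vectors is not a barrier to deterministic support tracking. For every sensing matrix covered by [1], diverse signal rows allow about $\sqrt{rk}$ new indices per time point, with an exponent governed by $u/r$. Rows that are only in general position allow any number below $u^\star$, which is the threshold for rank tests.

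The constants in Theorem 3 are large, and the analysis covers only noiseless measurements. We leave open whether general position alone permits an arbitrary constant multiple of $r$ in polynomial time.

## Appendix A

### Proof of Lemma 1

Append the $2m$ auxiliary vectors $(1,\ell,\dots,\ell^{m-1})^*$, $\ell\in[2m]$. Any $m$ of them are independent. Give $\mathbf v_j$ the marginal $c_j=w_j/2$, and give each auxiliary vector the marginal

$$\frac{m-w(\Omega)/2}{2m}\in\left[\frac14,\frac12\right].$$

The marginals sum to $m$. Apply Theorem 2 with $\epsilon=\min_jw_j/6$.

Suppose that it returns a set $E$ of rank $\rho<c(E)\le m$. Since $\rho<m$, the set $E$ contains at most $\rho$ auxiliary vectors. For $J=E\cap\Omega$, we obtain

$$\rho<w(J)/2+\rho/2.$$

Hence $w(J)>\rho$, so $J$ is nonempty and satisfies (a).

Otherwise we obtain $H$ and $\gamma_j$ with $\gamma_j\|\mathbf v_j\|_H^2\ge w_j/3$ for $j\in\Omega$, and $\sum_{j\in\Omega}\gamma_j\mathbf v_j\mathbf v_j^*\preceq H^{-1}$. Therefore

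$$\sum_{j\in\Omega}w_j\cos_H^2(\mathbf z,\mathbf v_j)\le\frac{3\sum_{j\in\Omega}\gamma_j(\mathbf z^*H\mathbf v_j)^2}{\mathbf z^*H\mathbf z}\le3.\qquad∎$$

### Dependencies among diverse rows

The next lemma shows that every linear dependency among diverse rows has many large coefficients.

**Lemma 2.** *Let $\Xi$ have at most $u$ rows and satisfy (2). If $\mathbf y\ne0$ and $\mathbf y^*\Xi=0$, then there is an integer $b\ge1$ such that at least $2bs$ indices $j$ satisfy*

$$y_j^2\ge\frac{\|\mathbf y\|_\infty^2}{4K^2ub}.$$

*Proof.* By (2), $\mathbf y$ has more than $2s$ nonzero entries. Sort its entries by decreasing magnitude and split them into consecutive blocks of size $2s$, the last possibly shorter. This gives $\mathbf y=\mathbf y_0+\dots+\mathbf y_q$ with $q\ge1$ and $2sq\le u$.

For $1\le b\le q$, let $\mu_b$ be the $(2bs)$-th largest magnitude. Then $\|\mathbf y_b\|\le\sqrt{2s}\,\mu_b$, and (2) gives

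$$\|\mathbf y\|_\infty\le\|\mathbf y_0\|\le\|\mathbf y_0^*\Xi\|\le\sum_{b=1}^q\|\mathbf y_b^*\Xi\|\le K\sqrt{2s}\sum_{b=1}^q\mu_b.$$

Suppose that $\mu_b<\|\mathbf y\|_\infty/(2K\sqrt{ub})$ for all $b$. Since $\sum_{b\le q}b^{-1/2}\le2\sqrt q$, the right side is then strictly less than $\|\mathbf y\|_\infty\sqrt{2sq/u}\le\|\mathbf y\|_\infty$. This is a contradiction. ∎

### Proof of Theorem 3

By induction on $t$, it suffices to treat one time point. Write $X=X(t)$ and $U={\rm supp}\,X\setminus T$.

**Step 1: the subspace stays small on every branch.** Let

$$\Phi=\dim\mathcal V+w(\Omega).$$

Initially $\Phi\le k+r+n\beta^{-L}$.

Absorbing a set $J$ raises $\dim\mathcal V$ by ${\rm rank}(\mathbf v_j:j\in J)\le w(J)$ and removes $J$ from $\Omega$. The same is true for a single index of weight one. Thus absorption never increases $\Phi$.

In a reweighting step, Lemma 1(b) with $\mathbf z=\mathbf v_i$ shows that the indices satisfying (4) have total weight at most $12K^2ub$. Hence $\Phi$ grows by at most $12K^2\beta ub$. The values of $b$ sum to at most $N\le Lu/s$, so (5) gives

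$$\Phi\le\kappa-u \tag{8}$$

throughout every admissible branch.

In particular, $w(\Omega)\le m$ at every call to Lemma 1. All weights are powers of $\beta$, and an index of weight one is absorbed before the next reweighting, so no weight exceeds one. Each absorption raises $\dim\mathcal V$, so the absorption loop terminates.

**Step 2: every output is correct.** By (8), $\dim\mathcal V\le\kappa-u<\kappa$, and therefore $|I|\le\kappa-u$. Suppose that the MUSIC test returns $Z$. Since $T\subseteq I$, the matrix $Z-X$ is supported on $I\cup U$, which has at most $\kappa$ elements. As $A(Z-X)=0$, we conclude that $Z=X$.

**Step 3: a failed test leaves $s$ good pivots.** The subspace $\mathcal V$ contains $R([B,A_T])$. Projecting $B=AX$ onto $\mathcal V^\perp$ therefore gives

$$\sum_{j\in U}\mathbf v_j\mathbf x^j=0. \tag{9}$$

If $\mathbf v_j=0$ for all $j\in U$, then ${\rm supp}\,X\subseteq I$ and the test succeeds. By (9), this happens at the first test if the rows of $X^U$ are independent.

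Now suppose that $X^U$ is diverse and that the test fails. Let $\Xi=DX^U$ satisfy (2), and put $\mathbf z_j=\mathbf v_j/D_{jj}$ for $j\in U$. These vectors are not all zero. For any $i\in U$ with $\mathbf z_i\ne0$, define

$$y_j=\langle\mathbf z_i,\mathbf z_j\rangle_H,\qquad j\in U.$$

Equation (9) gives $\mathbf y^*\Xi=0$, and $\|\mathbf y\|_\infty\ge y_i=\|\mathbf z_i\|_H^2$. By Lemma 2, there is an integer $b_i\ge1$ such that at least $2b_is$ indices $j\in U$ satisfy

$$\langle\mathbf z_i,\mathbf z_j\rangle_H^2\ge\frac{\|\mathbf z_i\|_H^4}{4K^2ub_i}. \tag{10}$$

All these indices are active. In particular, at least $2s$ of the vectors $\mathbf z_j$ are nonzero.

Order $U$ by decreasing $\|\mathbf z_j\|_H$, and let $i$ be any of the first $s$ indices. Then $i$ is active, and fewer than $s$ indices have $\|\mathbf z_j\|_H>\|\mathbf z_i\|_H$. Thus at least $2b_is-s\ge b_is$ of the indices in (10) have $\|\mathbf z_j\|_H\le\|\mathbf z_i\|_H$. For these indices,

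$$\cos_H^2(\mathbf v_i,\mathbf v_j)=\cos_H^2(\mathbf z_i,\mathbf z_j)\ge\frac1{4K^2ub_i}.$$

We call these $s$ choices $(i,b_i)$ *good*. A good choice multiplies the weights of at least $b_is$ active indices of $U$.

**Step 4: good choices lead to success.** A weight starts at $\beta^{-L}$, and its index is absorbed if the weight reaches one. So each index is multiplied at most $L$ times, and the indices of $U$ receive at most $Lu$ multiplications in total.

Consider a branch of good choices, followed by one more good choice. The count above includes this last choice, because every active weight is at most $1/\beta$ before it is made. Hence $s\sum b\le Lu$, that is, $\sum b\le N$.

Every good choice on such a branch is therefore admissible. By Step 3, a good choice exists whenever the test fails. Since each $b\ge1$, the test succeeds after at most $N$ good choices.

**Step 5: running time.** There are $\binom N\ell$ sequences of $\ell$ positive integers with sum at most $N$. The deterministic search thus visits at most

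$$\sum_{\ell=0}^N\binom N\ell n^\ell=(n+1)^N$$

states. Each state needs at most $m+1$ calls to Lemma 1. By (5) and $s\le u$, we have $L,\beta\le n$, so $\log(1/\min_jw_j)\le n\log n$. Each state therefore costs $n^{O(1)}$ operations. Bit lengths do not accumulate along a branch, since $\mathcal V$ is always spanned by columns of $[B,A]$.

For the randomized version, consider a state reached by good choices, with remaining budget $N'=N-\sum b$. We claim that it succeeds before restarting with probability at least $(s/2n)^{N'}$. This is clear if the current test succeeds, which by Step 4 includes the case $N'=0$. Otherwise, induction on $N'$ bounds the probability from below by

$$\sum_{i\ {\rm good}}\frac{2^{-b_i}}n\Big(\frac s{2n}\Big)^{N'-b_i}=\Big(\frac s{2n}\Big)^{N'}\sum_{i\ {\rm good}}\frac1n\Big(\frac ns\Big)^{b_i}\ge\Big(\frac s{2n}\Big)^{N'}.$$

The expected number of attempts is thus at most $(2n/s)^N$, and each attempt costs $n^{O(1)}$ operations. ∎

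## Appendix B

### Proof of Theorem 4

Fix a time point, and write $T=S(t-1)$ and $U=U(t)$. The inequality $u^\star\le\kappa-k$ is equivalent to $r(n-\kappa)\le(\kappa-k)(n-\kappa)$, which holds by assumption. Hence $|T\cup U|<\kappa$.

First apply the MUSIC test to $\mathcal V_0=R([B,A_T])$. Since $\mathcal V_0\subseteq R(A_{T\cup U})$, the tested set $I$ lies in $T\cup U$. Any solution found therefore equals $X$. If $|U|\le r$, the new rows are independent, and the test succeeds by (9).

If the test fails, then $r<|U|<u^\star$. Put

$$\omega=1-\frac r{u^\star}=\frac{\kappa-k-r}{n-k}\in(0,1),$$

and define, for $J\subseteq[n]\setminus T$,

$$f(J)={\rm rank}[B,A_T,A_J]-{\rm rank}[B,A_T]-\omega|J|.$$

This function is submodular. A minimizer $J$ can therefore be found deterministically with polynomially many evaluations and operations [19].

The columns of $A_{T\cup U}$ are independent. Hence, for $F\subseteq U$,

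$${\rm rank}[B,A_T,A_F]=|T|+|F|+{\rm rank}\,X^{U\setminus F}.$$

General position now gives

$$f(F)=\min\{|F|,|U|-r\}-\omega|F|.$$

By (7), $f(U)=(1-\omega)|U|-r<0$. Also $f(F)>f(U)$ for every proper subset $F$ of $U$. Indeed, $f(F)\ge0$ when $|F|\le|U|-r$, and $f$ decreases strictly with $|F|$ beyond that size.

If $U\not\subseteq J$, submodularity would give

$$f(J\cup U)\le f(J)+f(U)-f(J\cap U)<f(J),$$

which contradicts minimality. Thus $U\subseteq J$.

Finally, $f(J)<0$ implies

$${\rm rank}\,A_{T\cup J}<|T|+r+\omega(n-|T|)\le k+r+\omega(n-k)=\kappa.$$

So $T\cup J$ has fewer than $\kappa$ elements and contains ${\rm supp}\,X$. Solving $AZ=B$ on this set recovers $X$. ∎

## Appendix C

### Proof of Proposition 1

The columns of $B$ are independent random vectors with densities in $R(A_S)$. When they are appended to $A_J$, each almost surely raises the rank until the span equals $R(A_{J\cup S})$. Hence, almost surely, for all $J$ and $W$,

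$${\rm rank}[B_W,A_J]=\min\{m,\ |J\cup S|,\ |J|+|W|\}.$$

This differs from the default answer $\min\{m,|J|+|W|\}$ only if

$$|S\setminus J|<\min\{r,\ m-|J|\}. \tag{11}$$

Fix $J$. Since $u\le k(n-k)/n$, every index belongs to $S$ with probability at least $p=u/(n-k)\le1$. Moreover, $p(n-m+r)=r+\Delta$. Therefore

$$\mathbb E|S\setminus J|\ge p(n-|J|)\ge\min\{r,\ m-|J|\}+\Delta.$$

Up to an additive constant, $|S\setminus J|$ is the difference of two independent hypergeometric variables, each with $u$ draws. Each of them, after centering, has moment generating function at most $e^{\lambda^2u/8}$ [20]. Thus (11) has probability at most $e^{-\Delta^2/u}$.

Now fix the random bits of the algorithm and run it with default answers. This determines at most $q$ tested sets and one output $\hat S$. Suppose that the true run succeeds. Then either one of these tested sets satisfies (11), or $S=\hat S$. In the latter case, $J=\hat S$ satisfies (11). A union bound over these $q+1$ sets completes the proof. ∎

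### Proof of Proposition 2

We have $AX=\sum_jx_j\,\mathbf a_{0,j}\otimes I_r=B$.

Fix $m_0r$ columns of $A$. Their determinant is a polynomial in the entries of the matrices $F_j=G_j^{-1}$, and these entries have a joint density. It suffices to show that this polynomial is not identically zero.

List the chosen columns block by block. For the $\ell$-th one, set the corresponding column of $F_j$ equal to the standard basis vector $\mathbf e_{1+(\ell\bmod r)}$. Each basis vector is used exactly $m_0$ times. Its uses lie in distinct blocks, because each block contributes at most $r$ consecutive columns.

After a permutation of rows and columns, the resulting matrix is block diagonal. Each diagonal block consists of $m_0$ distinct columns of $A_0$, so the determinant is nonzero. ∎
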